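# Color Refinement by a Single Power Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Kersting, Mladenov, Garnett and Grohe obtained color refinement from conditional gradients and power iterations, with a clustering step in every round. We ask whether the clustering can be dropped, and show that it can. Maximize $x^TAx$ over the nonnegative part of the $\ell_p$ unit ball, where $A$ is the adjacency matrix of a graph of maximum degree $\Delta$ without isolated vertices. For every rational $p$ above an explicit threshold of order $\Delta\log^2\Delta$, the level sets of the maximizer are exactly the classes of the coarsest equitable partition, however large the graph. With loops added, and for rational $p$ above a threshold polynomial in the number of vertices, the optimal value alone is a complete invariant for fractional isomorphism. Rationality is essential: arbitrarily large irrational exponents fail on forests of maximum degree five.

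## Introduction

Color refinement (**CR**) starts from a uniformly colored graph and repeatedly separates vertices whose neighborhoods contain some color a different number of times. It ends in the *coarsest equitable partition* (CEP). Kersting et al. (2014) recast this combinatorial routine as a conditional gradient (CG) method, as a matrix-vector iteration hashed by primes, and as a sequence of personalized PageRank computations. All three versions keep a discrete step: each round groups equal values into clusters, and the next round restarts from the clusters.

For linear power iteration this step is needed. PageRank and the Perron vector are constant on the classes of the CEP, but they may also tie different classes (Boldi et al. 2006; Scholkemper and Schaub 2022). For example, take two stars with three leaves each, and join all six leaves to a new hub. The Perron vector is 2 on the hub and 1 elsewhere, so it does not even separate degree two from degree three. So, is there a plain power iteration, with no clustering, hashing or restarts, whose limit has precisely the ties of the CEP?

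Here we prove that there is. It suffices to take an entrywise root after each multiplication by $A$. On all graphs of maximum degree four, for instance, the 256th root works. The limit solves a convex program whose optimal value is the *$p$-spectral radius* (Keevash, Lenz, and Mubayi 2014). Nikiforov (2014) studied this value as a function of $p$. We determine exactly what that function, on $p>2$, says about a graph.

The closest earlier results concern graph neural networks with one scalar per vertex. Amir et al. (2023) and Bravo, Kozachinskiy, and Rojas (2024) show that such networks match CR for analytic non-polynomial activations and generic real weights. Kojelis and Lutz (2026) obtain explicit rational weights, assuming Schanuel's conjecture. These are statements about finitely many layers. They do not carry over to a limit, because values that differ in every round can converge to the same number. Our results are explicit and unconditional, and they hold for the limit and for the optimal value.

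The main tool comes from number theory. The entries of our vectors are algebraic integers with no conjugate much larger than 1 in modulus, and such numbers satisfy no short accidental linear relations. This is an instance of the Bogomolov property of tori (Zhang 1995). We prove the explicit form that we need with the congruence for prime powers used by Dobrowolski (1979) and by Bombieri and Zannier (1995).

We first fix notation and derive the iteration. We then treat the maximizer and the optimal value, and finally illustrate the limits of the results. All proofs are in the appendix.

## Undirected Graphs and Color Classes

A graph on $n$ vertices is given by a symmetric 0/1 matrix $A$. Loops are allowed. Unless stated otherwise, $A$ has no zero row, and $\Delta\ge2$ is an integer bound on its row sums, the degrees. Functions of vectors are applied entrywise.

Let $c_k$ be the coloring after $k$ rounds of CR, with $c_0$ constant. Then $c_{k+1}(u)=c_{k+1}(v)$ if and only if the neighbors of $u$ and of $v$ carry the same multiset of $c_k$-colors. A vertex's own color need not be recorded, since by induction this multiset determines it.

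A partition is *equitable* if any two vertices of a block have equally many neighbors in every block. Every equitable partition refines the CEP, whose blocks we call *classes*. Two graphs are *fractionally isomorphic* if every class of their disjoint union has equally many vertices in each. For loop-free graphs with adjacency matrices $A$ and $A'$, this holds if and only if $AD=DA'$ for a doubly stochastic $D$ (Ramana, Scheinerman, and Ullman 1994).

## Conditional Gradients on the $\ell_p$ Ball

For $p>2$, consider

$$\lambda_p(A)=\max\{x^TAx : x\ge0,\ \|x\|_p\le1\}.\tag{1}$$

In the variables $x_v^p$, this maximizes a concave function over a simplex. Put

$$\theta=\frac1{p-1},\qquad R=\Delta^{1/(p-2)}.$$

At a positive point $x$, a CG step maximizes $\langle 2Ax,h\rangle$ over the feasible set. By Hölder's inequality, the unique solution is proportional to $(Ax)^\theta$. Taking unit steps and omitting the normalization, which does not affect ties, gives Alg. 1.

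> **Algorithm 1:** Power iteration with roots
>
> 1. Set $x^{(0)}:=\mathbf 1$.
> 2. For $k=0,1,2,\dots$, set $x^{(k+1)}:=(Ax^{(k)})^{\theta}$.

Iterations of this kind go back to Boyd (1974). The following facts are standard in nonlinear Perron–Frobenius theory; see also Nikiforov (2014).

**Lemma 1.** *The iterates lie in $[1,R]^n$ and converge to the unique positive solution $x^*$ of $x^{p-1}=Ax$. This solution is real analytic in $\theta\in(0,1)$. The only maximizer of (1) is $x^*/\|x^*\|_p$, and $\lambda_p(A)=(x^{*T}Ax^*)^{1-2/p}$.*

## Color Refinement without Clustering

Define

$$p_0(d)=2+8d\,\ln(4d)\,\log_2d .$$

**Theorem 1.** *Let $p\ge p_0(\Delta)$ be rational. Then $x^*_u=x^*_v$ if and only if $u$ and $v$ lie in the same class of the CEP. Moreover, for every $k$, we have $x^{(k)}_u=x^{(k)}_v$ if and only if $c_k(u)=c_k(v)$.*

The threshold depends on neither $n$ nor $k$. For example, $p_0(4)<180$ and $p_0(5)<281$.

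The hash of Kersting et al. replaces colors by logarithms of primes, so that a sum determines its summands. Theorem 1 holds because the numbers produced by Alg. 1 already have this property, and keep it in the limit. Recall that the *house* of an algebraic integer is the largest modulus of its complex conjugates over $\mathbb Q$, that is, of the roots of its minimal polynomial.

**Lemma 2.** *If $p>2$ is rational, all entries of the iterates $x^{(k)}$ and of $x^*$ are algebraic integers of house at most $R$.*

**Lemma 3.** *Let $d\ge2$ be an integer and $p\ge p_0(d)$. Let $X$ and $Y$ be multisets, each of at most $d$ positive real algebraic integers of house at most $d^{1/(p-2)}$. If $X$ and $Y$ have the same sum, then $X=Y$.*

## Fractional Isomorphism from a Single Number

We now discard the maximizer and keep only the optimal value. Call a tree *symmetric* if it consists of two copies of a rooted tree with the roots joined by an edge. Write $\hom(T,G)$ for the number of homomorphisms from $T$ to $G$.

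**Theorem 2.** *Let $G$ and $H$ have at most $n$ vertices, $n\ge2$, and adjacency matrices $A$ and $A'$. Let $p\ge p_0(n^2)$ be rational. The following are equivalent:*

*(a) $\lambda_p(A)=\lambda_p(A')$;*

*(b) $\hom(T,G)=\hom(T,H)$ for every symmetric tree $T$.*

*If neither graph has a bipartite component, they are also equivalent to:*

*(c) $G$ and $H$ are fractionally isomorphic.*

Homomorphism counts from *all* trees characterize fractional isomorphism (Dvořák 2010; Dell, Grohe, and Rattan 2018). For bipartite graphs, symmetric trees see strictly less. The star $K_{1,4}$ and the cycle $C_4$ both have four edges, and $x_u^*x_v^*=4^{1/(p-2)}$ on each of them. Hence they have the same value of $\lambda_p$ for every $p>2$.

Adding loops removes this exception. The graph of $A+I$ has no isolated vertices and no bipartite components, and it has the same equitable partitions as the graph of $A$.

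**Corollary.** *Let $p\ge p_0(n^2)$ be rational. Two loop-free graphs on at most $n$ vertices, possibly with isolated vertices, are fractionally isomorphic if and only if $\lambda_p(A+I)=\lambda_p(A'+I)$.*

CR identifies all trees (Immerman and Lander 1990) and almost all graphs (Babai, Erdős, and Selkow 1980). So this one number determines each of them among the graphs of the same order. By contrast, almost no tree is determined by its whole linear spectrum (Schwenk 1973).

Analytic continuation extends the results to exponents arbitrarily close to the linear case $p=2$, at the price of explicitness.

**Theorem 3.** *For all but countably many $p>2$, the conclusions of Theorems 1 and 2 hold for all graphs simultaneously. In particular, two graphs have the same function $p\mapsto\lambda_p$ on $(2,\infty)$ if and only if they satisfy (b).*

## Illustration of the Limits

Three families of examples show that Theorem 1 needs both of its hypotheses on $p$, and that it is a statement about exact arithmetic.

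**Theorem 4.**

*(a) For every rational $p>2$, there is a connected graph on which $x^*$ ties two vertices of different degrees. For integer $p$, maximum degree $3\cdot2^{p-1}$ suffices.*

*(b) There are arbitrarily large real $p$ for which $x^*$ ties two different classes of a forest of maximum degree five.*

*(c) For every $p\ge4$ and $k\ge1$, there is a graph of maximum degree four on $8k+4$ vertices with $0<|x^*_u-x^*_v|\le3^{1-2^k}$ for some $u,v$. Conversely, if $p-1=b/a$ with integers $b>a\ge1$, distinct entries of $x^*$ differ by at least $(2R)^{-b^n}$ on every graph.*

By Theorem 1, the exponents in (b) are irrational once they exceed 281. By (c), for a fixed rational $p\ge180$ and maximum degree four, reading the CEP off $x^*$ takes $2^{\Theta(n)}$ bits of precision in the worst case. Thus our results characterize CR; they do not give a faster way to compute it.

## Conclusions

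The clustering steps of power iterated color refinement can be removed altogether. One convex program in $n$ variables has the CEP as the level sets of its solution, and its CG iterates are the rounds of CR. With loops added, its value determines the graph up to fractional isomorphism.

We have not found the exact threshold for rational exponents. Theorems 1 and 4 place it between $\Omega(\log\Delta)$ and $O(\Delta\log^2\Delta)$. We also leave open whether $\lambda_p(A)$, without added loops, separates all trees.

## Appendix

**Proof of Lemma 1:** In the coordinates $z=\log x$, the iteration is $z\mapsto\theta\log(Ae^z)$. Its Jacobian is $\theta W(z)$, where

$$W(z)_{vu}=\frac{A_{vu}e^{z_u}}{(Ae^z)_v}\tag{2}$$

is row stochastic. So the map is a contraction in the maximum norm, and the iterates converge to its unique fixed point. Since $I-\theta W$ is invertible, the implicit function theorem gives analyticity. The box $[1,R]^n$ is invariant because $(\Delta R)^\theta=R$.

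Write $x=x^*$ and $S=x^TAx=\sum_vx_v^p$. Let $y\ge0$ be nonzero, and put $y_v=r_vx_v$. Then

$$y^TAy\le\sum_{u,v}A_{uv}x_ux_v\frac{r_u^2+r_v^2}2=\sum_ux_u^pr_u^2\le S^{1-2/p}\|y\|_p^2 .$$

The last step is Hölder's inequality, which is tight only for constant $r$. For constant $r$, both steps are tight. ∎

**Proof of Lemma 2:** Write $p-1=b/a$ with integers $b>a\ge1$. The iterates satisfy $(x_v^{(k+1)})^b=((Ax^{(k)})_v)^a$. By induction, they are algebraic integers of house at most $(\Delta R)^{a/b}=R$.

For the limit, let $t_v=(x_v^*)^{1/a}>0$. Then

$$t_v^b=\sum_wA_{vw}t_w^a.\tag{3}$$

Consider a monomial in the $t_v$ with some exponent at least $b$. Since $a<b$, equation (3) rewrites it as an integer combination of monomials of smaller total degree. Hence the ring $\mathbb Z[t_1,\dots,t_n]$ is spanned over $\mathbb Z$ by the $b^n$ monomials with all exponents below $b$. Its elements are therefore algebraic integers, and they lie in a number field of degree at most $b^n$.

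Let $\sigma$ be a complex embedding of this field, and let $M=\max_v|\sigma(t_v)|$. Applying $\sigma$ to (3) gives $M^b\le\Delta M^a$. Thus $|\sigma(x_v^*)|\le M^a\le\Delta^{a/(b-a)}=R$. ∎

**Proof of Lemma 3:** Let $L=8d\ln(4d)$. Since $p\ge p_0(d)$, all houses are at most $2^{1/L}$. For real $t$, put

$$s(t)=\sum_{\alpha\in X}\alpha^t-\sum_{\beta\in Y}\beta^t,$$

so that $s(1)=0$.

Let $\ell$ be a prime with $4d<\ell\le L$. By the multinomial theorem, $s(\ell)\equiv s(1)^\ell=0\pmod\ell$ in the ring of algebraic integers. So $s(\ell)/\ell$ is an algebraic integer. Each of its conjugates has modulus at most

$$\frac{2d\cdot2^{\ell/L}}{\ell}\le\frac{4d}{\ell}<1 .$$

Its norm is thus an integer of modulus below 1, and so $s(\ell)=0$.

For $j\ge6$, the $j$th prime is less than $j(\ln j+\ln\ln j)\le2j\ln j$ (Rosser and Schoenfeld 1962). Taking $j=4d$, there are at least $4d$ primes up to $L$. At most $2d$ of them are at most $4d$. Hence $s$ has at least $2d$ real zeros.

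If $X\ne Y$, then $s$ is a nontrivial real combination of at most $2d$ exponential functions with distinct positive bases. Such a function has at most $2d-1$ real zeros: divide by one of the exponentials, differentiate, and use Rolle's theorem and induction. Therefore $X=Y$. ∎

**Proof of Theorem 1:** Let $x$ be an iterate or the limit. By Lemmas 2 and 3 with $d=\Delta$, we have $(Ax)_u=(Ax)_v$ if and only if the neighbors of $u$ and of $v$ carry the same multiset of $x$-values. The claim about the iterates follows by induction on $k$.

If $x_u^*=x_v^*$, then $(Ax^*)_u=(Ax^*)_v$, so $u$ and $v$ have equally many neighbors in every level set of $x^*$. The level sets thus form an equitable partition, which refines the CEP. Conversely, for every real $p>2$, all iterates are constant on the classes of the CEP, and hence so is $x^*$. ∎

**Proof of Theorem 2:** Let $G\times G$ be the graph with adjacency matrix $A\otimes A$, and let $Z$ be the disjoint union of $G\times G$ and $H\times H$. Its degrees are at most $n^2$. Since $(A\otimes A)(x\otimes x)=Ax\otimes Ax$, the fixed point of $Z$ has the value $x^*_ux^*_v$ at $(u,v)$.

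Call $(u,v)$ an *arc* of $G$ if $A_{uv}=1$. The arcs of $G$ and of $H$ form sets $E_G$ and $E_H$ of at most $n^2$ vertices of $Z$ each. By Lemma 1, (a) says that the fixed point of $Z$ has the same sum over $E_G$ as over $E_H$. By Lemmas 2 and 3 with $d=n^2$, and Theorem 1 for $Z$, this is equivalent to

$$|C\cap E_G|=|C\cap E_H|\quad\text{for every class }C\text{ of }Z.\tag{4}$$

*Equivalence of (4) and (b).* For a rooted tree $F$, let $h_F(z)$ count the homomorphisms from $F$ to $Z$ that send the root to $z$. The one-vertex tree gives $\mathbf 1$. Identifying the roots of two trees multiplies their functions. Attaching a new root above the old one applies the adjacency matrix of $Z$. These operations generate all rooted trees, so every $h_F$ is constant on classes.

The span of the $h_F$ is an algebra containing $\mathbf 1$, so it consists of all functions constant on the blocks of some partition. It is invariant under the adjacency matrix, so this partition is equitable and hence equals the CEP. Thus (4) holds if and only if every $h_F$ has the same sum over $E_G$ as over $E_H$.

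A homomorphism to $G\times G$ is a pair of homomorphisms to $G$. So the sum of $h_F$ over $E_G$ is $\hom(T,G)$, where $T$ is the symmetric tree made from two copies of $F$. The same holds for $H$.

*Equivalence with (c).* If (c) holds, then $\sum_v(x_v^*)^p$ is the same for both graphs, and Lemma 1 gives (a).

Now assume (4), and that no component of $G$ or $H$ is bipartite. For a component $K$, let $\mu_K$ be the distribution of $\log x^*_v$ for a uniformly random $v\in K$. We claim that $\mu_K=\mu_{K'}$ whenever an arc of $K$ and an arc of $K'$ lie in the same class of $Z$.

The adjacency matrix of $K$ has an entrywise positive power, and hence so does its tensor square. So $K\times K$ is a connected component of $Z$, and likewise $K'\times K'$. Let $Q_{ij}$ be the number of neighbors in class $j$ of a vertex in class $i$. If a component of $Z$ has $n_i$ vertices in class $i$, then $n_iQ_{ij}=n_jQ_{ji}$. By connectivity, two components that share one class therefore meet the same classes, and in the same proportions. It follows that $\mu_K*\mu_K=\mu_{K'}*\mu_{K'}$. Moment generating functions are positive, so taking their square roots proves the claim.

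By (4), there is a class-preserving bijection from $E_G$ to $E_H$. So for each distribution $\mu$, the components with $\mu_K=\mu$ have the same total number of arcs in $G$ as in $H$. By Theorem 1 for the disjoint union of $G$ and $H$, the value of a vertex determines its class and its degree. Thus $\mu$ determines the average degree of these components and the proportion of their vertices in each class. Their number of vertices is their number of arcs divided by the average degree. Summing over $\mu$ gives (c). ∎

**Proof of Theorem 3:** The equivalence of (b) and (c) does not involve $p$. Each of the remaining countably many assertions says that $f(\theta)=0$ if and only if some condition independent of $p$ holds. Here $f$ is the difference of two entries of $x^{(k)}$ or of $x^*$, or the difference of $x^{*T}Ax^*$ between two graphs.

Each such $f$ is analytic on $(0,1)$, and the assertion is true for all sufficiently small rational $\theta>0$. If the condition holds, $f$ vanishes on an interval by continuity, and hence identically. Otherwise, $f$ is a nonzero analytic function and has at most countably many zeros. ∎

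**Proof of Theorem 4:** *(a)* Write $p-1=b/a$ with positive integers $a,b$, and let $h=2^a$. Take $2^b$ stars with $h+1$ leaves each, and join all their leaves to a new hub. Let $y$ be $h$ on the hub and 1 elsewhere. Then $Ay=(h+1)y^{p-1}$, so $x^*$ is a multiple of $y$. It ties the former leaves, of degree 2, with the star centers, of degree $h+1\ge3$. For integer $p$, take $a=1$.

*(b)* Let $k\ge2$. Take a path with ends $s$ and $t$ through a vertex $r$ at distance $k$ from $s$ and $k+1$ from $t$. Attach three leaves to every vertex strictly between $s$ and $r$. Call this tree $B$ and its adjacency matrix $A$. For $w\in\{s,t\}$, let $B_w$ be $B$ with a new leaf $w'$ attached to $w$.

Let $x$ and $x'$ be the fixed points of $B$ and $B_w$. Their entries lie in $[1,R]$, where $R=5^{\theta/(1-\theta)}$. Put $\delta^w=\log x'-\log x$ on the vertices of $B$. Subtracting the two fixed point equations gives

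$$\delta^w=\theta\,\overline W\delta^w+\theta\eta\,e_w,\qquad \overline W=\int_0^1W(\log x+\tau\delta^w)\,d\tau .$$

Here $W$ is as in (2), $e_w$ is the unit vector at $w$, and $\eta=\log(1+x'_{w'}/x'_{u})$, where $u$ is the only neighbor of $w$ in $B$. Hence

$$\delta_r^w=\eta\sum_{j\ge0}\theta^{j+1}(\overline W^{\,j})_{rw}.$$

The matrix $\overline W$ is row stochastic and supported on the edges of $B$. Its nonzero entries in row $v$ are within a factor $R$ of $1/\deg_B v$.

Let $0<\theta\le0.45^k$. Then $\eta$ and $R^{k+1}$ lie between positive absolute constants. The first nonzero term of the sum comes from the unique path from $r$ to $w$. The next term vanishes because $B$ is bipartite. Bounding all later matrix entries by 1, we get

$$\frac{\delta^s_r}{\theta^{k+1}}=\Theta(5^{-k})+O(\theta^2),\qquad\frac{\delta^t_r}{\theta^{k+1}}=\Theta(\theta\,2^{-k})+O(\theta^3),$$

with absolute constants and nonnegative error terms.

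As $\theta\to0$, the first quantity is the larger. At $\theta=0.45^k$, the first is $O(0.2025^k)$ and the second is $\Omega(0.225^k)$. So for large $k$ they agree at some $\theta<0.45^k$, that is, at some $p>0.45^{-k}$. For this $p$, the two copies of $r$ tie in the disjoint union of $B_s$ and $B_t$. They lie in different classes, since they do not tie for every $p$.

*(c)* We chain gadgets in the style of Cai, Fürer, and Immerman (1992). Take vertices $u_i,u_i',v_i,v_i'$ for $0\le i\le k$, and the edge $u_0u_0'$. For each $i<k$, add four vertices:

- $P_i$, adjacent to $u_i,u_i',u_{i+1},u_{i+1}'$;
- $Q_i$, adjacent to $v_i,v_i',u_{i+1},u_{i+1}'$;
- $M_i$, adjacent to $u_i,v_i,v_{i+1},v_{i+1}'$;
- $M_i'$, adjacent to $u_i',v_i',v_{i+1},v_{i+1}'$.

Exchanging every primed vertex with its unprimed partner is an automorphism, so it preserves $x^*$. Let each vertex name also denote its value, and put $\varepsilon_i=u_i-v_i$. We have $\theta\le1/3$ and $|\varepsilon_0|\le R-1\le1$. If $\varepsilon_0=0$, then $P_0=Q_0$, so the neighbor sum of $u_0$ exceeds that of $v_0$, a contradiction. Thus $\varepsilon_0\ne0$.

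Let $g(y)=y^\theta$. On $[1,\infty)$, we have $0<g'\le\theta$ and $-\theta\le g''<0$. With $m=u_i+v_i+2u_{i+1}$, the fixed point equations read

$$P_i=g(m+\varepsilon_i),\qquad Q_i=g(m-\varepsilon_i),\qquad M_i=g(m-2\varepsilon_{i+1}).$$

Setting $P_k=Q_k=0$, the neighbor sums of $u_{i+1}$ and $v_{i+1}$ differ by

$$\big[P_i+Q_i-2g(m)\big]+\big[2g(m)-2M_i+P_{i+1}-Q_{i+1}\big].$$

The first bracket has modulus at most $\theta\varepsilon_i^2$, and by strict concavity it is nonzero when $\varepsilon_i\neq0$. The second has modulus at most $6\theta|\varepsilon_{i+1}|$. So $\varepsilon_{i+1}=0$ would force $\varepsilon_i=0$, and all $\varepsilon_i$ are nonzero. Moreover,

$$|\varepsilon_{i+1}|\le\theta^2\varepsilon_i^2+6\theta^2|\varepsilon_{i+1}|,$$

which gives $|\varepsilon_{i+1}|\le\varepsilon_i^2/3$. Hence $0<|\varepsilon_k|\le3^{1-2^k}$.

For the converse, the proof of Lemma 2 shows that a difference of two entries of $x^*$ is an algebraic integer of degree at most $b^n$ and house at most $2R$. If it is nonzero, its norm has modulus at least 1, and the bound follows. ∎
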